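# A sharp threshold for distributed online convex optimization on time-varying directed expanders

Claude

*Autonomous unpublished manuscript*

**Abstract**—The regret of push-sum algorithms for distributed online optimization involves network constants whose general estimates are exponential in the number $n$ of agents. Good estimates are known on regular expanders, such as Ramanujan graphs. This paper determines what happens on time-varying directed expanders that are not balanced. We measure imbalance by the largest row sum $\kappa$ of the column-stochastic weight matrices, and find an explicit threshold $\kappa_c>1$ that depends only on the expansion. The worst-case mixing time is $\Theta(\ln n)$ below the threshold, $\Theta(\ln^2 n)$ at it, and $\Theta(n^\theta)$ above it, where $\theta$ solves an explicit scalar equation. The same threshold governs the individual regret of a constrained online push-sum algorithm with strongly convex costs. Below it the regret is $\mathcal O(n\ln n\ln T)$, which no algorithm can improve on graphs of bounded degree. Above it the worst-case regret of the algorithm is of order $n^{1+\theta}\ln T$, up to a factor $\ln n$. We also treat general convex costs and networks with adversarial link failures.

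## I. INTRODUCTION

In distributed online optimization, the agents of a network repeatedly make decisions whose costs are revealed afterwards, and each agent sees only its own part of the cost. Their goal is to perform nearly as well as the best fixed decision for the whole network [2], [3], [4]. When links are directed and change with time, doubly stochastic weights are usually unavailable. The standard remedy is the push-sum protocol [5], brought to optimization in [6], [7].

Akbari, Gharesifard and Linder [1] used this protocol to obtain $\mathcal O((\ln T)^2)$ individual regret on every $B$-strongly connected sequence of digraphs. Their bound contains a factor $1/(\delta(1-\lambda))$, where $\delta$ bounds the push-sum weights from below and $\lambda$ is a contraction rate. The general estimates of $\delta$ and $1-\lambda$ are both roughly $n^{-nB}$ [7]. To obtain an informative dependence on $n$, the authors specialized to sequences of Ramanujan graphs, and they proposed other classes of graphs as future work. Ramanujan graphs are both well connected and perfectly balanced, so the push-sum correction does nothing on them. This leaves open whether good connectivity alone is enough on the unbalanced networks for which the algorithm was designed.

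Existing quantitative results largely avoid this question. Nearly optimal regret is known for a fixed undirected graph [8]. For a fixed digraph, the effect of the network on optimization is described by a spectral gap and the skewness of the stationary distribution [9]. For time-varying graphs, polynomial bounds typically assume a common or nearly common stationary distribution [10], [11], [12], or take the stability of the evolving distribution as a hypothesis [13]. Without such assumptions convergence can be far slower [10], [14]. The rates in [15], [16] concern random networks, and the protocol of [17] handles time-varying digraphs by adding $n$ scalars to each message. To our knowledge, no earlier result identifies how much imbalance a given amount of expansion can absorb.

*Statement of contributions:* We consider arbitrary sequences of column-stochastic matrices that satisfy a combinatorial expansion condition and have row sums at most $\kappa$. The condition covers vertex, edge and spectral expansion, and it does not refer to any stationary distribution. We determine the worst-case mixing time of this class up to constant factors, for all values of its parameters. It passes from $\ln n$ to $\ln^2n$ to $n^\theta$ as $\kappa$ crosses an explicit threshold. We then show that the regret of online push-sum has the same threshold and the same exponent. Our regret bounds allow constraints, and they grow as $\ln T$ for strongly convex costs and as $\sqrt T$ for convex costs.

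The upper bound on the mixing time uses the evolving sets of Morris and Peres [18] and the two-point comparison of Lovász and Simonovits [19]; see [20] for evolving sets in growing graphs. Without balance, the size of the evolving set is no longer a martingale, and the sign of its logarithmic drift decides the outcome. The lower bound comes from a layered network whose layers move at every step, in such a way that the comparison loses only a constant factor.

*Organization:* Section II fixes notation and defines the class of networks. Section III states the problem, and Section IV gives the algorithm. Section V contains the main result, its proof and its consequences for Ramanujan graphs. Section VI treats sensor networks, and Section VII lists open questions. Two auxiliary results are proved in the Appendix.

## II. MATHEMATICAL PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\sigma_2(A)$ for the second largest singular value of $A$, and $x_+=\max\{x,0\}$. The set of agents is $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. For $S\subset\mathcal V$, the indicator vector is $\mathbf 1_S$, and $\langle S\rangle=\min\{|S|,n-|S|\}$.

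*Convex analysis:* Let $\mathcal K\subset\mathbb R^d$ be compact and convex, and let $\Pi$ be the Euclidean projection onto it. For $\mu\ge0$, a function $f$ is $\mu$-strongly convex on $\mathcal K$ with $L$-bounded subgradients if each $z\in\mathcal K$ has a subgradient $g$ such that $\|g\|\le L$ and
$$f(z')\ge f(z)+g^\top(z'-z)+\tfrac\mu2\|z'-z\|^2\quad\text{for all }z'\in\mathcal K.$$
The case $\mu=0$ is ordinary convexity.

*Graph theory:* A *weight matrix* is a nonnegative column-stochastic $n\times n$ matrix $A$ with positive diagonal. The entry $A_{ij}$ is the fraction of its mass that agent $j$ sends to agent $i$. A digraph with self-loops has *equal weights* if each agent splits its mass evenly among its out-neighbours, as in [1], [7]. A $k$-regular graph is Ramanujan if its adjacency matrix has $\sigma_2\le2\sqrt{k-1}$.

Let $h_j(S)=\sum_{i\in S}A_{ij}$ be the fraction that $j$ sends into $S$. The Dobrushin coefficient of $A$ is
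$$\eta(A)=\max_{S\subset\mathcal V}\ \max_{j,l}|h_j(S)-h_l(S)|.$$
It satisfies $\eta(AA')\le\eta(A)\eta(A')$. For $\gamma\in(0,\frac12]$, define the weighted sizes of the interior and the in-neighbourhood of $S$ by
$$\operatorname{int}(S)=\frac1\gamma\sum_j(h_j(S)-1+\gamma)_+,\qquad \operatorname{nbr}(S)=\frac1\gamma\sum_j\min\{h_j(S),\gamma\}.$$
Note that $\operatorname{nbr}(S)=n-\operatorname{int}(\mathcal V\setminus S)$.

**Definition 2.1:** Let $\gamma\in(0,\frac12]$, $\phi\in(0,1)$ and $\kappa\ge1$. The class $\mathcal C_n(\gamma,\phi,\kappa)$ consists of the weight matrices whose row sums are at most $\kappa$ and which satisfy, whenever $|S|\le n/2$,
$$\operatorname{int}(S)\le(1-\phi)|S|,\qquad \operatorname{nbr}(S)\ge(1+\gamma\phi)|S|.\tag{1}$$

The case $\kappa=1$ is the doubly stochastic one. Each of the usual notions of expansion implies (1).

- **Vertex expansion.** Suppose all positive weights are at least $\gamma$, as with equal weights and out-degrees at most $1/\gamma$. Then $\operatorname{int}(S)$ counts the agents with all their out-neighbours in $S$, and $\operatorname{nbr}(S)$ counts those with some out-neighbour in $S$.
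- **Edge expansion.** Suppose all $A_{jj}\ge\frac12$, and take $\gamma=\frac12$. Then $\operatorname{int}(S)=|S|-2\operatorname{out}(S)$ and $\operatorname{nbr}(S)=|S|+2\operatorname{in}(S)$, where $\operatorname{out}(S)$ and $\operatorname{in}(S)$ are the total weights leaving and entering $S$.
- **Spectral expansion.** For $\gamma=\frac12$, the inequality $(2h-1)_+\le h^2$ and the definitions give
$$\operatorname{int}(S)\le\|A^\top\mathbf 1_S\|^2,\qquad \operatorname{int}(S)+\operatorname{nbr}(S)=2\sum_jh_j(S).\tag{2}$$
If $A$ is doubly stochastic, $\sigma_2(A)\le\sigma<1$ and $|S|\le n/2$, then
$$\|A^\top\mathbf 1_S\|^2\le\frac{|S|^2}n+\sigma^2|S|\Big(1-\frac{|S|}n\Big)\le\frac{1+\sigma^2}2|S|.\tag{3}$$
Hence (1) holds with $\phi=(1-\sigma^2)/2$.

## III. PROBLEM STATEMENT

At time $t$, agent $i$ chooses $z_i(t)\in\mathcal K$. It then observes a subgradient $g_i(t)$ of its cost $f_i^t$ at that point, and the agents communicate once according to a weight matrix $A(t)$. Each agent knows only its own outgoing weights. The individual regret of agent $j$ is
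$$\mathbf R^j(T)=\sum_{t=1}^T\sum_{i=1}^nf_i^t(z_j(t))-\min_{z\in\mathcal K}\sum_{t=1}^T\sum_{i=1}^nf_i^t(z).$$

The matrices $A(t)$ may be any members of $\mathcal C_n(\gamma,\phi,\kappa)$, with no relation between consecutive ones. Write $\Phi(t,s)=A(t)\cdots A(s+1)$. The *worst-case mixing time* $\tau_n$ is the least $t$ such that every product of $t$ members of the class has Dobrushin coefficient at most $\frac12$. By transposition, it is also the worst-case time for the corresponding row-stochastic consensus iteration to halve its disagreement.

Our objective is to find how $\tau_n$ and the regret grow with $n$ when $\gamma$, $\phi$ and $\kappa$ are fixed.

## IV. DISTRIBUTED ONLINE PUSH-SUM ALGORITHM WITH EPOCHS

We keep the communication step of [1], with messages of $d+1$ scalars. To handle constraints we use the dual averaging form of push-sum [6], with the quadratic surrogate costs of [21]. As in [8], time is divided into epochs of length $H$, so that epoch $k$ consists of the times $(k-1)H+1,\dots,kH$.

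The initial values are $x_i(0)=0$, $y_i(0)=1$ and $z_i(1)=0$. At each time $t$, agent $i$ computes
$$w_i(t)=\sum_jA_{ij}(t)x_j(t-1),\qquad y_i(t)=\sum_jA_{ij}(t)y_j(t-1).\tag{4}$$
If $t$ is not a multiple of $H$, it sets $x_i(t)=w_i(t)$ and $z_i(t+1)=z_i(t)$. If $t=kH$, it sets
$$z_i(t+1)=\Pi\Big(\alpha_k\frac{w_i(t)}{y_i(t)}\Big),\qquad x_i(t)=w_i(t)+u_i^k,\tag{5}$$
where
$$u_i^k=\frac1H\sum_{s=(k-1)H+1}^{kH}\big(\mu z_i(s)-g_i(s)\big).$$
Thus new information is mixed for a full epoch before any agent divides it by a weight $y_i$, which may be small.

## V. MAIN RESULT

We first specify the costs and the learning rate.

**Assumption 5.1:** The set $\mathcal K$ contains $0$ and lies in the ball of radius $\rho$ about $0$. Each $f_i^t$ is $\mu$-strongly convex on $\mathcal K$ with $L$-bounded subgradients, and the agents observe such subgradients. The learning rate is $\alpha_k=1/(\mu k)$ if $\mu>0$, and $\alpha_k=\rho/(L\sqrt k)$ if $\mu=0$. We put $\bar L=L+\mu\rho$.

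The answer is expressed through the numbers
$$a=1-\phi,\qquad b=\frac{\kappa-\gamma a}{1-\gamma},\qquad \kappa_c=\gamma a+(1-\gamma)a^{-\gamma/(1-\gamma)}.$$
Let $\xi$ be a random variable equal to $a$ with probability $\gamma$ and to $b$ otherwise. Then $a<1<b$ and $\mathbb E\xi=\kappa$. The drift $\chi=\mathbb E\ln\xi$ has the sign of $\kappa-\kappa_c$, and Jensen's inequality shows that $\kappa_c>1$.

If $\kappa>\kappa_c$, the convex function $p\mapsto\mathbb E\xi^{-p}$ starts at $1$ with negative slope and tends to infinity. Hence there is a unique $\theta>0$ with
$$\gamma a^{-\theta}+(1-\gamma)b^{-\theta}=1,\tag{6}$$
and $\mathbb E\xi^{-p}<1$ for $0<p<\theta$. Define
$$\tau^*(n)=\begin{cases}\ln n,&\kappa<\kappa_c,\\ \ln^2n,&\kappa=\kappa_c,\\ n^\theta,&\kappa>\kappa_c.\end{cases}$$
Throughout, $c$ and $C$ denote positive constants that depend only on $\gamma,\phi,\kappa$ and may change between occurrences.

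**Theorem 5.2:** *(Sharp threshold for mixing and regret):* Fix $\gamma$, $\phi$ and $\kappa$.

(i) The worst-case mixing time satisfies $c\,\tau^*(n)\le\tau_n\le C\,\tau^*(n)$.

(ii) Let $H\ge C\ln n$ if $\kappa<\kappa_c$, and $H\ge C\tau^*(n)\ln n$ otherwise. Under Assumption 5.1, on every sequence in $\mathcal C_n(\gamma,\phi,\kappa)$, algorithm (4)–(5) guarantees for all $j$ and $T$ that
$$\mathbf R^j(T)\le\begin{cases}15\,nH\,\dfrac{\bar L^2}{\mu}\,(1+\ln T),&\mu>0,\\[2mm] 16\,nL\rho\sqrt{HT},&\mu=0.\end{cases}$$

(iii) Let $\kappa>\kappa_c$ and let $n$ be large. There is a sequence in $\mathcal C_n(\gamma,\phi,\kappa)$ with the following property. For every $H\ge1$ and all sufficiently large $T$, there are costs on $\mathcal K=[-1,1]$, with $\mu=1$ and $L=4$, on which algorithm (4)–(5) has
$$\max_j\mathbf R^j(T)\ge c\,n^{1+\theta}\ln T.$$

Some remarks will help to place this result. For $\gamma=\frac12$ the threshold is $\kappa_c=1+\phi^2/(2(1-\phi))$, so the tolerable imbalance is quadratic in the expansion. For example, $\phi=\frac14$ gives $\kappa_c=\frac{25}{24}$, and at $\kappa=\frac98$ the mixing time is already linear in $n$. On the other hand, (6) gives $\theta<\ln(1/\gamma)/\ln(1/a)$ for every $\kappa$. Some polynomial bound also follows from the familiar argument based on the diameter, of which Lemma 5.5 is a version. That argument gives neither the logarithmic phase nor the exponent.

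The upper bounds extend to graphs that are connected only over windows, as in [1]. If the products $\Phi(kB,(k-1)B)$ lie in the class, it suffices to multiply $H$ by $B$.

The lower bounds have a precise scope. Part (i) is sharp for the class of Definition 2.1, and a particular subclass may mix faster. Proposition A.2 shows that requiring equal weights does not lower the exponent in (i). Part (iii) concerns push-sum, not protocols with arbitrary messages, and it matches (ii) up to a factor $\ln n$. In the logarithmic phase, Lemma A.1 shows that (ii) with $\mu>0$ has the optimal order among all algorithms, on every sequence of bounded in-degree.

### A. Proof of the main result

We prove the upper bounds first, and then construct the extremal network.

Given a weight matrix $A$ and a set $S$, draw $U$ uniformly from $(0,1)$ and put $S'=\{j:h_j(S)\ge U\}$. This is one step of the evolving set process [18], taken with respect to counting measure. By the definitions,
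$$\mathbb E\mathbf 1_{S'}=A^\top\mathbf 1_S,\qquad \mathbb E\big[|S'|\,\big|\,U>1-\gamma\big]=\operatorname{int}(S).$$

For a product $\Phi=A(t)\cdots A(1)$, start from $S_0=S$ and apply independent steps with $A(t),A(t-1),\dots,A(1)$, obtaining $S_1,\dots,S_t$. Then $(\Phi^\top\mathbf 1_S)_j=\mathbb P(j\in S_t)$. The sets $\emptyset$ and $\mathcal V$ are absorbing and do not distinguish between agents. Therefore
$$\eta(\Phi)\le\max_S\mathbb P(\langle S_t\rangle\ge1).\tag{7}$$

**Lemma 5.3:** Let $A\in\mathcal C_n(\gamma,\phi,\kappa)$. Let $F$ be concave and nondecreasing on $[0,\infty)$, and differentiable on $(0,\infty)$. Then $\mathbb EF(\langle S'\rangle)\le\mathbb EF(\xi\langle S\rangle)$ for every $S$.

*Proof:* Replacing $S$ by its complement and $U$ by $1-U$ almost surely replaces $S'$ by its complement. We may therefore assume that $x=|S|$ satisfies $1\le x\le n/2$.

Let $p$ and $q$ be the conditional means of $|S'|$ given $U>1-\gamma$ and given $U\le1-\gamma$. By (1), $p\le ax$. The bound on the row sums gives $\gamma p+(1-\gamma)q\le\kappa x$, that is,
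$$(1-\gamma)(q-bx)\le\gamma(ax-p).$$
By Jensen's inequality and the tangent bounds at $ax$ and $bx$,
$$\begin{aligned}\mathbb EF(\langle S'\rangle)&\le\gamma F(p)+(1-\gamma)F(q)\\&\le\mathbb EF(\xi x)-\gamma F'(ax)(ax-p)+(1-\gamma)F'(bx)(q-bx).\end{aligned}$$
The last two terms have a nonpositive sum, since $0\le F'(bx)\le F'(ax)$. ∎

**Proposition 5.4:** Let $\Phi$ be a product of $t$ members of $\mathcal C_n(\gamma,\phi,\kappa)$. Then $\eta(\Phi)\le ne^{-ct}$ if $\kappa<\kappa_c$, and $\eta(\Phi)\le C\tau^*(n)/t$ otherwise.

*Proof:* If $\chi<0$, there is $p\in(0,1)$ with $\mathbb E\xi^p<1$. Lemma 5.3 with $F(x)=x^p$ gives $\mathbb E\langle S_t\rangle^p\le n^p(\mathbb E\xi^p)^t$, and (7) applies.

For $\chi\ge0$, suppose that $F$ is as in Lemma 5.3 and that $\mathbb EF(\xi x)\le F(x)-\Delta$ for $1\le x\le n/2$. Summing the expected decrements, and using that absorption is permanent, we obtain
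$$t\Delta\,\mathbb P(\langle S_t\rangle\ge1)\le F(n/2)-F(0).\tag{8}$$
We define $F$ on $[a,bn]$, and extend it by its tangent lines at the two endpoints.

If $\chi=0$, take $F(x)=-\ln^2(bn/x)$. Its derivative $2\ln(bn/x)/x$ is nonnegative and decreasing. Here $\Delta=\mathbb E\ln^2\xi$, and the right side of (8) is at most $\ln^2(bn/a)+2\ln(bn/a)$.

If $\chi>0$, take $F(x)=-x^{-\theta}-\epsilon\ln x$ with $\epsilon=\theta(bn)^{-\theta}$. Its derivative $(\theta x^{-\theta}-\epsilon)/x$ is nonnegative and decreasing. By (6), $\Delta=\epsilon\chi$, and the right side of (8) is at most $(1+\theta)a^{-\theta}$.

In both cases (7) and (8) give the claim. ∎

The next lemma shows that the push-sum weights are at worst polynomially small.

**Lemma 5.5:** On every sequence in $\mathcal C_n(\gamma,\phi,\kappa)$, we have $y_j(t)\ge\delta:=n^{-C}$ for all $j$ and $t$.

*Proof:* For $x\in[0,n]$, let $J_t(x)$ be the minimum of $\sum_jv_jy_j(t)$ over $v\in[0,1]^n$ with $\sum_jv_j=x$. This function is nondecreasing and linear between consecutive integers. Also $J_0(x)=x$ and $J_t(n)=n$.

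Let $x\in\{1,\dots,n-1\}$, and let $S$ consist of the $x$ agents of smallest weight at time $t$. Applying (1) to $S$ or its complement gives $\operatorname{nbr}(S)\ge x+\gamma\phi\langle S\rangle$. Hence
$$J_t(x)=\sum_jh_j(S)y_j(t-1)\ge\gamma J_{t-1}(x+\gamma\phi\langle S\rangle)\ge\gamma^2\phi\,J_{t-1}(x^+),$$
where $x^+=x+\max\{1,\lfloor\gamma\phi\langle S\rangle\rfloor\}\le n$. Since $x^+-x\ge\frac12\gamma\phi\min\{x,n-x\}$, the map $x\mapsto x^+$ takes $1$ to $n$ in at most $C\ln n$ iterations. Iterating until either $n$ or time $0$ is reached gives $J_t(1)\ge(\gamma^2\phi)^{C\ln n}$. ∎

**Lemma 5.6:** Suppose that Assumption 5.1 holds, that $\delta\le1$, and that $y_j(kH)\ge\delta$ and $\eta(\Phi(kH,(k-1)H))\le\delta/(2n)$ for all $j$ and $k$. Then the regret bounds of Theorem 5.2(ii) hold.

*Proof:* Let $\bar u^k=\frac1n\sum_iu_i^k$ and $s_k=\sum_{l\le k}\bar u^l$, and note that $\|u_i^k\|\le\bar L$. By (4) and (5),
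$$w_j(kH)=\sum_{l<k}\sum_i\Phi_{ji}(kH,lH)\,u_i^l.$$
The weights $y_i(lH)$ sum to $n$, so $y_j(kH)/n$ is a convex combination of the entries in row $j$ of $\Phi(kH,lH)$. It thus differs from each of them by at most $\eta(\Phi(kH,lH))\le(\delta/(2n))^{k-l}$. Consequently,
$$\Big\|\frac{w_j(kH)}{y_j(kH)}-s_k\Big\|\le\bar L+\frac{n\bar L}\delta\sum_{m\ge1}\Big(\frac\delta{2n}\Big)^m\le2\bar L.$$

Let $z_i^k$ be the decision of agent $i$ in epoch $k$. Put $v^1=0$ and $v^{k+1}=\Pi(\alpha_ks_k)$. Then $z_i^1=v^1$ and $\|z_i^{k+1}-v^{k+1}\|\le2\bar L\alpha_k$.

For $t$ in epoch $k$, let $q_i^t(z)=\frac\mu2\|z\|^2-(\mu z_i^k-g_i(t))^\top z$. For any $z^*\in\mathcal K$, Assumption 5.1 gives
$$\begin{aligned}f_i^t(z_j^k)-f_i^t(z^*)&\le L\|z_j^k-z_i^k\|+q_i^t(z_i^k)-q_i^t(z^*)\\&\le L\|z_j^k-z_i^k\|+L\|z_i^k-v^k\|+q_i^t(v^k)-q_i^t(z^*).\end{aligned}$$
The average of the $q_i^t$ over the agents and the epoch is $q^k(z)=\frac\mu2\|z\|^2-(\bar u^k)^\top z$. With $K=\lfloor T/H\rfloor$ and $z^*$ the best fixed decision, it follows that
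$$\mathbf R^j(T)\le nH\Big(\sum_{k\le K}\big(q^k(v^k)-q^k(z^*)\big)+6L\bar L\sum_{k<K}\alpha_k\Big)+2nL\rho\min\{H,T\}.\tag{9}$$

Suppose $\mu>0$. Then $v^{k+1}$ minimizes the $\mu k$-strongly convex function $q^1+\dots+q^k$ on $\mathcal K$, and $q^k$ is $2\bar L$-Lipschitz there. So
$$\tfrac{\mu k}2\|v^k-v^{k+1}\|^2\le q^k(v^k)-q^k(v^{k+1})\le2\bar L\|v^k-v^{k+1}\|,$$
and the middle term is at most $8\bar L^2/(\mu k)$. Induction on $K$ gives $\sum_kq^k(v^{k+1})\le\sum_kq^k(z^*)$. The first sum in (9) is therefore at most $8\bar L^2(1+\ln T)/\mu$. Since $2L\rho\le\bar L^2/\mu$, the first bound follows.

Suppose $\mu=0$. The standard dual averaging inequality [22] bounds the first sum in (9) by $\rho^2/(2\alpha_K)+\frac12L^2\sum_{k\le K}\alpha_{k-1}$, where $\alpha_0=\alpha_1$. This is at most $2L\rho\sqrt K$. The other term in the parentheses is at most $12L\rho\sqrt K$, and the second bound follows. ∎

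We now construct a network on which Proposition 5.4 is tight. It contains two traps, each of which tends to draw mass towards its centre.

Put $r=b/a$, $\varepsilon=a\gamma/10$ and $N=\lfloor\varepsilon n\rfloor$. Let $M\ge r/(r-1)$ be a constant to be chosen later, and let $n$ be large. Let $\Omega$ be the disjoint union of two copies of $[0,N)$ and an interval of length $n-2N$. We identify the agents with the unit cells of $\Omega$. The agents in the two copies form sets $\mathcal V_+$ and $\mathcal V_-$, and within either copy agent $i$ is the cell $[i-1,i)$.

At time $t$ we use the geometric lattice $\Lambda_t=\{a^{-t}r^k:k\in\mathbb Z\}$. Let $\ell_0<\dots<\ell_K$ be its points in $(M,N/b]$. In each copy, define receiving and sending layers by
$$E_0=[0,\ell_0),\qquad E_k=[\ell_{k-1},\ell_k)\quad(1\le k\le K),$$
$$D_*=[0,a\ell_0),\qquad D_k=[a\ell_k,b\ell_k)\quad(0\le k\le K).$$
The sending layers are adjacent because $b\ell_k=a\ell_{k+1}$. The *outer region* $E_{K+1}$, shared by the two copies, is $\Omega$ with both copies of $[0,\ell_K)$ removed. Mass moves as follows, and is always spread uniformly over its destination.

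- A point of $D_*$ sends everything to $E_0$.
- A point of $D_k$ sends a fraction $1-\gamma$ to $E_k$ and a fraction $\gamma$ to $E_{k+1}$.
- Every other point sends everything to the outer region.

Let $A_{ij}(t)$ be the fraction of a uniform mass on cell $j$ that lands in cell $i$. The point of moving the lattice is that $a\Lambda_t=\Lambda_{t-1}$. Away from the two ends, the receiving layers of one step are exactly the sending layers of the next.

**Lemma 5.7:** For large $n$, each $A(t)$ belongs to $\mathcal C_n(\gamma,\phi,\kappa)$.

*Proof:* Every point lies in one of its own destinations, so the diagonal is positive. The lengths of the layers satisfy
$$\begin{gathered}|D_*|=a|E_0|,\qquad |D_k|=a|E_{k+1}|\quad(0\le k<K),\\ |D_*|+|D_0|=b|E_0|,\qquad |D_k|=b|E_k|\quad(1\le k\le K).\end{gathered}\tag{10}$$
Starting from unit density, each of $E_0,\dots,E_K$ therefore receives density $\gamma a+(1-\gamma)b=\kappa$. By conservation of mass, the outer region receives density at most $1$. So the row sums are at most $\kappa$.

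Let $|S|\le n/2$. In a given copy, let $s_k$ be the density of $S$ in $E_k$, and write $s=s_{K+1}$. Since $\varepsilon\le\frac1{20}$, we have $|E_{K+1}|\ge0.9n$ and $s\le\frac12+2\varepsilon$. The function $\iota(h)=(h-1+\gamma)_+/\gamma$ is convex, and $\nu(h)=\min\{h,\gamma\}/\gamma$ is concave. By Jensen's inequality, it suffices to verify (1) with the sums over agents replaced by integrals over $\Omega$.

On $D_k$ we have $h=(1-\gamma)s_k+\gamma s_{k+1}$, so $\iota(h)\le s_{k+1}$ and $\nu(h)\ge s_k$. On $D_*$ we have $\iota(h)\le s_0\le\nu(h)$. Outside the sending layers, $h=s$.

For the interior, (10) shows that $D_*,D_0,\dots,D_{K-1}$ contribute at most $a|S\cap[0,\ell_K)|$ in each copy. The two layers $D_K$ contribute at most $2\varepsilon ns$. The remaining points contribute at most $n(s-\frac12)_+/\gamma\le4\varepsilon ns/\gamma$. These last two amounts add up to at most $ans/2\le a|S\cap E_{K+1}|$.

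For the neighbourhood, (10) shows that the sending layers contribute at least $b|S\cap[0,\ell_K)|$ in each copy, and $b\ge1+\gamma\phi$. The remaining points contribute at least
$$0.9n\min\{2s,1\}\ge\tfrac32ns\ge(1+\gamma\phi)|S\cap E_{K+1}|.\qquad∎$$

Consider the walk that moves from $j$ to $i$ at time $t$ with probability $A_{ij}(t)$. Start it in $\mathcal V_+$ at an arbitrary time, and let $X_t$ be its position after $t$ steps. Put $N'=aN/(br)$, and let $\varsigma$ be the first $t$ with $X_t>N'$. Since $N'<a\ell_K$ at all times, none of the first $\varsigma$ steps sends the walk to the outer region.

**Lemma 5.8:** For a suitable constant $M$ and all large $n$, the following hold for every starting time.

(a) If $X_0=1$, then $\mathbb P(\varsigma\le c\tau^*(n))\le\frac1{10}$.

(b) If $\kappa>\kappa_c$, there are constants $c_1,M_1>0$ such that, with $t_1=c_1n^\theta$,
$$\mathbb P(\varsigma>t,\ X_t\le M_1)\ge\tfrac12\quad\text{whenever }X_0\le c_1n\text{ and }t_1\le t\le2t_1.$$

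*Proof:* Only the relation $a\Lambda_t=\Lambda_{t-1}$ between the lattices will be used, so we may label the starting time $0$. Let $Z_t$ be the smallest point of $\Lambda_t$ exceeding $\max\{X_t,M\}$.

Consider a step $t\le\varsigma$. It selects a uniform point of the current cell, then a destination layer, and then a uniform point of that layer. Let $\ell$ be the right endpoint of the destination layer.

If the selected point is in $D_*$, then $\ell\le rM$. If it is in $D_k$, then $b\ell_k$ is the first point of $\Lambda_{t-1}$ to its right, so $b\ell_k\le Z_{t-1}$. In that case $\ell=b\ell_k/\xi_t$, where $\xi_t$ is a fresh copy of $\xi$. In either case the destination has length at least $(1-1/r)\ell\ge cZ_{t-1}$.

If the landing point is below $\ell-1$, then $Z_t\le\ell$. Otherwise $Z_t\le r\ell$. Thus
$$Z_t\le\zeta_t\max\{Z_{t-1}/\xi_t,\ rM\},\tag{11}$$
where $\zeta_t\in\{1,r\}$. Given the past and $\xi_t$, the event $\zeta_t=r$ has probability at most $C/Z_{t-1}$, with $C$ independent of $M$.

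If $\chi<0$, we use only that $Z_t$ grows by a bounded factor at each step. This gives $\varsigma>c\ln n$.

If $\chi=0$, we take logarithms in (11) and square. The cross term has conditional mean at most $C(\ln Z_{t-1})/Z_{t-1}$, which is bounded. So $\ln^2Z_t$ has bounded conditional drift, and $\mathbb E\ln^2Z_{t\wedge\varsigma}\le C(1+t)$. Since $Z_\varsigma>N'$, Markov's inequality gives (a).

Now let $\chi>0$. For $0<p\le\theta$, (11) gives
$$\mathbb E[Z_t^p\mid\text{past}]\le\Big(1+\frac C{Z_{t-1}}\Big)\,\mathbb E\xi^{-p}\;Z_{t-1}^p+(r^2M)^p.\tag{12}$$
Fix $p$ with $\max\{0,\theta-1\}<p<\theta$. Choose $M$ so large that $\lambda:=(1+C/M)\mathbb E\xi^{-p}<1$. Iterating (12) yields
$$\mathbb E[Z_t^p;\ \varsigma>t]\le\lambda^tZ_0^p+C.\tag{13}$$
By (6) and (12), the conditional drift of $Z_t^\theta$ is at most $CZ_{t-1}^{\theta-1}+C\le CZ_{t-1}^p$. Summing and using (13), we obtain $\mathbb EZ_{t\wedge\varsigma}^\theta\le C(Z_0^\theta+t)$. Hence
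$$\mathbb P(\varsigma\le t)\le C\,\frac{X_0^\theta+t}{n^\theta}.$$
This proves (a). For small $c_1$, the same probability is at most $\frac14$ throughout the range in (b). In that range $\lambda^tZ_0^p\le1$ for large $n$. So (13) gives $\mathbb P(\varsigma>t,X_t>M_1)\le\frac14$ for a large constant $M_1$. ∎

We can now assemble the proof.

*Proof of Theorem 5.2:* (i) The upper bound is Proposition 5.4. For the lower bound we may assume that $n$ is large, since $\tau_n\ge1$. Let $t=\lfloor c\tau^*(n)\rfloor$. By Lemma 5.8(a), walks started at the first agents of $\mathcal V_+$ and $\mathcal V_-$ are each in their own copy at time $t$ with probability at least $0.9$. Hence $\eta(\Phi(t,0))\ge0.8$, and Lemma 5.7 shows that $\tau_n>t$.

(ii) By Lemma 5.5, $\ln(2n/\delta)\le C\ln n$. Proposition 5.4 and submultiplicativity show that the stated values of $H$ meet the hypothesis of Lemma 5.6.

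(iii) We use the network constructed above. The decisions in an epoch do not depend on the costs in that epoch. If $H>t_1$, the claim therefore follows from Lemma A.1 with $m=H$.

Suppose $H\le t_1$. Let $e_i$ equal $1$ on $\mathcal V_+$, $-1$ on $\mathcal V_-$, and $0$ elsewhere. Take
$$f_i^t(z)=\tfrac12z^2+|z|-2e_iz,$$
with subgradient $z+\operatorname{sgn}(z)-2e_i$, where $\operatorname{sgn}(0)=0$. The network cost is $n(\frac12z^2+|z|)$, so $\mathbf R^j(T)\ge n\sum_t|z_j(t)|$. Moreover, $u_i^k=2e_i-\operatorname{sgn}(z_i^k)\ge1$ on $\mathcal V_+$.

Consider the symmetry that exchanges $\mathcal V_+$ and $\mathcal V_-$ and fixes all other agents. By induction, $y$ is even under this symmetry, while $x$, $w$, $z$ and $u^k$ are odd. For an odd vector, the masses sent to the outer region cancel. On $\mathcal V_+$, the state $x$ therefore evolves by the nonnegative matrices obtained from $A(t)$ by deleting the moves to the outer region. In particular, $w_j\ge0$ on $\mathcal V_+$.

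If $kH>2t_1$, at least $\lfloor t_1/H\rfloor$ earlier epochs $l$ satisfy $t_1\le(k-l)H\le2t_1$. Applying Lemma 5.8(b) to the inputs from these epochs, and summing over the first $M_1$ agents of $\mathcal V_+$, we get
$$\sum_{j\le M_1}w_j(kH)\ge\tfrac12\lfloor c_1n\rfloor\lfloor t_1/H\rfloor.$$
Since $y_j\le n$ and $\alpha_k=1/k$, it follows that $\sum_{j\le M_1}z_j^{k+1}\ge ct_1/(Hk)$. Epoch $k+1$ thus adds at least $cnt_1/k$ to $\sum_{j\le M_1}\mathbf R^j(T)$. Summing over $k$ and dividing by the constant $M_1$ proves the claim for large $T$. ∎

### B. Dependency on the number of agents for Ramanujan graphs with link failures

When every agent has the same subgradient bound, the estimate of [1] on Ramanujan sequences is of order $n^2(\ln T)^2$. Its proof needs exact regularity, which the loss of a single link destroys. The next result gives the optimal order and allows a fixed fraction of the links to fail.

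**Proposition 5.9:** Let $k\ge3$. At each time, take an arbitrary $k$-regular Ramanujan graph and view each edge as two directed links. Delete any set of links such that at most $(k+1)/20$ of them leave, and at most $(k+1)/20$ enter, each agent. Add self-loops and use equal weights. Under Assumption 5.1 with $\mu>0$, algorithm (4)–(5) with a suitable $H=\mathcal O(\ln n)$ satisfies
$$\mathbf R^j(T)=\mathcal O\big(n\ln n\,(1+\ln T)\,\bar L^2/\mu\big),$$
with absolute constants. For fixed $k$, no algorithm has a better order in $n$ and $T$ on any such sequence.

*Proof:* The equal-weight matrix $P$ of the intact graph with self-loops is doubly stochastic, and $\sigma_2(P)\le\sigma=(2\sqrt{k-1}+1)/(k+1)<1$. If $k\le18$, no link is deleted, and (2)–(3) place $P$ in a class with $\kappa=1<\kappa_c$.

If $k\ge19$, then $\sigma\le0.475$. The actual matrix satisfies $A\le\frac{20}{19}P$ entrywise, and its row sums lie in $[\frac{19}{20},\frac{20}{19}]$. With $\gamma=\frac12$, (2) and (3) give
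$$\operatorname{int}(S)\le\Big(\frac{20}{19}\Big)^2\frac{1+\sigma^2}2|S|\le0.7|S|,\qquad \operatorname{nbr}(S)\ge1.2|S|.$$
Thus $A\in\mathcal C_n(\frac12,0.3,\frac{20}{19})$, and for this class $\kappa_c>1.06>\frac{20}{19}$.

Theorem 5.2(ii) now gives the upper bound. The lower bound is the last assertion of Lemma A.1. ∎

## VI. SENSOR NETWORKS

In the estimation problem of [1], sensor $i$ has the cost $f_i^t(z)=\frac12\|q_i^t-P_iz\|^2$, where $P_i$ has full column rank. If the observations $q_i^t$ are bounded and the target lies in a known ball, these costs satisfy Assumption 5.1.

Suppose that the sensor network contains a bidirectional expander and has bounded degrees. Whatever additional one-way links appear over time, (1) holds by vertex expansion. Theorem 5.2(ii) then gives regret polynomial in $n$ and logarithmic in $T$. The condition for the logarithmic phase can be monitored locally once the expansion is known, since a row sum is the total weight on the incoming links of one sensor.

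Networks with only short links are not expanders. The method still gives an upper bound for them, which extends the average conductance bounds of [18], [23] to unbalanced sequences.

**Proposition 6.1:** Let $\psi>0$ and $\beta\ge0$ be continuous nondecreasing functions on $[0,\infty)$, with $\psi(x)\le x/2$ for $x\ge1$. Suppose that every $A(t)$ satisfies
$$\operatorname{int}(S)\le|S|-\psi(|S|),\qquad\sum_jh_j(S)\le|S|+\beta(|S|)$$
whenever $1\le|S|\le n/2$. Then
$$\eta(\Phi(s+t,s))\le\frac2{\gamma t}\Big(\int_0^{n/2}\frac{v\,dv}{\psi(v)^2}\Big)\exp\Big(\frac2\gamma\int_0^{n/2}\frac{\beta(2v)}{\psi(v)^2}\,dv\Big).$$

*Proof:* Let $G$ vanish on $[n/2,\infty)$ and solve
$$-G'(v)=\frac{2\,(1+\beta(2v)G(v))}{\gamma\psi(v)^2}$$
on $[0,n/2]$. Then $F(x)=\int_0^xG$ is concave and nondecreasing.

As in Lemma 5.3, we may assume $1\le x=|S|\le n/2$. Put $\Gamma(v)=F(x)+G(x)(v-x)-F(v)$. This function is convex, nonnegative, and nonincreasing on $[0,x]$. Conditioning on $U>1-\gamma$ gives
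$$\mathbb EF(\langle S'\rangle)\le F(x)+\beta(x)G(x)-\gamma\,\Gamma(x-\psi(x)).$$
On $[x-\psi(x),x]$ we have $-G'\ge2(1+\beta(x)G(x))/(\gamma\psi(x)^2)$. Integrating twice gives $\gamma\Gamma(x-\psi(x))\ge1+\beta(x)G(x)$. Hence (8) holds with $\Delta=1$.

Solving the linear equation shows that $G(v)$ is at most $\frac2\gamma\int_v^{n/2}\psi^{-2}$ times the exponential factor in the statement. Integrating this bound and applying (7) completes the proof. ∎

For example, place the sensors on a three-dimensional torus with equal sides, and use equal weights. At each time, let an adversary delete at most $m$ directed links, leaving the digraph strongly connected. The isoperimetric inequality for the torus allows $\gamma=\frac17$, $\beta\equiv m$ and $\psi(x)=c_0\max\{x,1\}^{2/3}/(m+1)$, with an absolute constant $c_0$. The integral in the exponent is then bounded in $n$. For each fixed $m$, the mixing time is $\mathcal O(n^{2/3})$, the same order as without failures.

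## VII. CONCLUSIONS AND FUTURE WORK

We have determined, up to constant factors, the worst-case mixing time of time-varying directed expanders with a given imbalance. The logarithmic mixing of Ramanujan graphs persists up to an explicit threshold, and beyond it the mixing time is a power of $n$ with an explicit exponent. The regret of online push-sum undergoes the same transition.

Three questions remain open. Our regret bounds differ by a factor $\ln n$ above the threshold, and we have not determined the exact order of the regret at the threshold. The algorithm needs an upper bound on the mixing time in order to choose $H$, which an adaptive rule might remove. Finally, it would be useful to know for which isoperimetric profiles Proposition 6.1 is sharp.

## REFERENCES

[1] M. Akbari, B. Gharesifard, and T. Linder, "Distributed online convex optimization on time-varying directed graphs," *IEEE Transactions on Control of Network Systems*, vol. 4, no. 3, pp. 417–428, 2017.

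[2] F. Yan, S. Sundaram, S. Vishwanathan, and Y. Qi, "Distributed autonomous online learning: Regrets and intrinsic privacy-preserving properties," *IEEE Transactions on Knowledge and Data Engineering*, vol. 25, no. 11, pp. 2483–2493, 2013.

[3] S. Hosseini, A. Chapman, and M. Mesbahi, "Online distributed optimization via dual averaging," in *IEEE Conf. on Decision and Control*, pp. 1484–1489, 2013.

[4] D. Mateos-Núñez and J. Cortés, "Distributed online convex optimization over jointly connected digraphs," *IEEE Transactions on Network Science and Engineering*, vol. 1, pp. 23–37, 2014.

[5] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *IEEE Symposium on Foundations of Computer Science*, pp. 482–491, 2003.

[6] K. I. Tsianos, S. Lawlor, and M. G. Rabbat, "Push-sum distributed dual averaging for convex optimization," in *IEEE Conf. on Decision and Control*, pp. 5453–5458, 2012.

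[7] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Transactions on Automatic Control*, vol. 60, no. 3, pp. 601–615, 2015.

[8] Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang, "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173.

[9] L. Liang, X. Huang, R. Xin, and K. Yuan, "Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm," arXiv:2312.04928.

[10] A. Olshevsky and J. N. Tsitsiklis, "Degree fluctuations and the convergence time of consensus algorithms," *IEEE Transactions on Automatic Control*, vol. 58, no. 10, 2013.

[11] B. Charron-Bost, "Geometric bounds for convergence rates of averaging algorithms," *Information and Computation*, vol. 285, 2022.

[12] T. Sauerwald and L. Zanetti, "Random walks on dynamic graphs: Mixing times, hitting times, and return probabilities," in *International Colloquium on Automata, Languages, and Programming*, 2019.

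[13] L. Saloff-Coste and J. Zúñiga, "Merging for time inhomogeneous finite Markov chains, Part I: Singular values and stability," *Electronic Journal of Probability*, vol. 14, 2009.

[14] R. Huang, "On random walk on growing graphs," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 55, 2019.

[15] P. Rezaienia, B. Gharesifard, T. Linder, and B. Touri, "Push-sum on random graphs," arXiv:1708.00915.

[16] B. Gerencsér and M. Kornyik, "On convergence rate bounds for Markovian push-sum algorithms," arXiv:2611.30824.

[17] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[18] B. Morris and Y. Peres, "Evolving sets, mixing and heat kernel bounds," *Probability Theory and Related Fields*, vol. 133, pp. 245–266, 2005.

[19] L. Lovász and M. Simonovits, "The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume," in *IEEE Symposium on Foundations of Computer Science*, pp. 346–354, 1990.

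[20] A. Dembo, R. Huang, B. Morris, and Y. Peres, "Transience in growing subgraphs via evolving sets," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 53, 2017.

[21] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, pp. 169–192, 2007.

[22] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Transactions on Automatic Control*, vol. 57, no. 3, pp. 592–606, 2012.

[23] L. Lovász and R. Kannan, "Faster mixing via average conductance," in *ACM Symposium on Theory of Computing*, pp. 282–287, 1999.

[24] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, pp. 389–434, 2012.

## APPENDIX

We first record a lower bound for delayed information. Blocking arguments of this kind are standard; see [8].

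**Lemma A.1:** Fix an algorithm, a network sequence and an agent $j$, and divide time into blocks of length $m$. Suppose that each block has a set of $\lceil n/2\rceil$ agents whose costs in that block cannot affect the decisions of $j$ in that block. Then some costs on $[-1,1]$ with $\mu=1$ and $L=2$ give
$$\mathbf R^j(T)\ge\frac{nm}{12}\ln\frac T{2m},$$
in expectation if the algorithm is randomized. If all in-degrees, counting self-loops, are at most $D$ with $2\le D\le n/2$, this applies to every algorithm with $m=\lfloor\log_D(n/2)\rfloor$.

*Proof:* Draw $p$ uniformly from $[-1,1]$. Given $p$, draw independent signs $s_1,s_2,\dots$ with mean $p$. In block $k$, give the designated agents the cost $\frac12z^2-s_kz$, and give the others $\frac12z^2$. Put $\omega=\lceil n/2\rceil/n\ge\frac12$.

A decision $z$ of agent $j$ in block $k$ depends on the signs only through $s_1,\dots,s_{k-1}$. Its expected network cost therefore exceeds that of the point $\omega p$ by
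$$\frac n2\mathbb E(z-\omega p)^2\ge\frac{n\omega^2}2\mathbb E\operatorname{Var}(p\mid s_1,\dots,s_{k-1})=\frac{n\omega^2}{3(k+1)}.$$
The equality follows from the beta posterior of $(1+p)/2$. Summing over time gives the bound on average, and hence for some sequence of signs.

For the last assertion, at most $D^m\le n/2$ agents can reach $j$ within one block. ∎

Finally, we show that the exponent $\theta$ is also the right one for the equal weights used in [1].

**Proposition A.2:** Let $\kappa>\kappa_c$ and $0<\theta'<\theta$. For large $n$, there is a sequence of digraphs with degrees $\mathcal O(\ln^2n)$ whose equal-weight matrices lie in $\mathcal C_n(\gamma,\phi,\kappa)$ and satisfy $\eta(\Phi(t,0))>\frac12$ for all $t\le n^{\theta'}$.

*Proof:* Constants in this proof may also depend on $\theta'$. Fix $p\in(\theta',\theta)$. By continuity of the root of (6), there are $\phi_1>\phi$ and $\kappa_1<\kappa$ whose exponent exceeds $p$. Carry out the construction of Section V-A with these parameters, taking $M=Dr/(r-1)$ with $D=\lceil\ln^2n\rceil$. Lemma 5.7 and inequality (12) remain valid, and every entry of $A=A(t)$ is at most $1/D$.

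Keep all self-loops, and include each other link $j\to i$ independently with probability $DA_{ij}$. Let $A'$ be the equal-weight matrix of the resulting digraph. With probability $1-o(1)$, the following three statements hold.

1. All out-degrees are $(1+o(1))D$, and all row sums of $A'$ are within $o(1)$ of those of $A$. This follows from Chernoff's inequality and a union bound.
2. $\|A'-A\|=o(1)$. Indeed, the centred adjacency matrix has independent entries bounded by $1$, with total variance at most $\kappa D$ in each row and column. By the matrix Bernstein inequality [24], its norm is $\mathcal O(\sqrt{D\ln n}+\ln n)=o(D)$. Since $\|A\|\le\sqrt\kappa$, the self-loops and the normalization contribute a further $o(1)$.
3. For each agent $j\le N'$ of either copy, the mean of $Z_t^p$ after a step from $j$ under $A'$ is at most $1+o(1)$ times its mean under $A$. Here $Z_t$ varies by a bounded factor over the support of column $j$, so Chernoff's inequality applies again.

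Fix such a digraph for each $t$. Let $h$ and $h'$ be the vectors $A^\top\mathbf 1_S$ and $A'^\top\mathbf 1_S$, and let $v\in\{\gamma,1-\gamma\}$. At most $C|S|$ indices have $\max\{h_j,h_j'\}>v$. By the Cauchy–Schwarz inequality and statement 2,
$$\Big|\sum_j(h_j'-v)_+-\sum_j(h_j-v)_+\Big|\le\sqrt{C|S|}\,\|h'-h\|=o(1)|S|,$$
uniformly in $S$. Since $\min\{h_j,\gamma\}=h_j-(h_j-\gamma)_+$, this and statement 1 show that $\operatorname{int}(S)$ and $\operatorname{nbr}(S)$ change by $o(1)|S|$. The slack in $\phi_1$ and $\kappa_1$ then gives $A'\in\mathcal C_n(\gamma,\phi,\kappa)$.

Since $\mathbb E\xi^{-p}<1$ for the new parameters and $M\to\infty$, statement 3 and (12) bound the conditional drift of $Z_t^p$ by $CM^p$. Starting from the first agent of either copy, we get
$$\mathbb P(\varsigma\le n^{\theta'})\le Cn^{\theta'}(M/n)^p=o(1).$$
The two walks therefore remain in their own copies with probability $1-o(1)$, which proves the claim. ∎
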